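# On the Number of Heads that Self-Attention Needs to Perform Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Cordonnier et al. (2020) showed that a self-attention layer with relative positional encoding expresses any $K\times K$ convolution when it is given $K^2$ heads. Is a growing number of heads the price of replacing convolution by attention? We prove that it is not. Six layers with one head each, all sharing one fixed attention pattern, express every convolution and even every convolutional network. The construction has polynomial size and logarithmic precision. It is exact on digital images and uniformly accurate on real-valued ones. Under the same constraints, a single layer needs $\Omega(K^2/\log K)$ heads. We also determine the trade-off between depth and heads for the quadratic encoding with one width per axis: with $H$ heads per layer, $\Theta(\log(2+\log K/\log 2H))$ layers are necessary and sufficient. The lower bound is unconditional and holds at any width.

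## 1 Introduction

Attention can take the place of convolution in image models (Ramachandran et al., 2019). The standard explanation is due to Cordonnier et al. (2020): with a relative positional encoding, each head can attend to one pixel shift, so $K^2$ heads reproduce a $K\times K$ kernel. Li et al. (2021) later gave a matching lower bound for one attention layer.

This suggests that heads are the resource that buys a receptive field. A transformer, however, is a stack of attention layers and feed-forward blocks. Depth is known to reduce the count to $O(\log K)$, because each head can double the number of pixels that a position knows (Rajaraman et al., 2024). The obstacle to going further is that a head returns an average. Without absolute positions, nothing in an average says which pixel contributed what.

*How many heads does a transformer with relative positional encoding need in order to perform convolution?*

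**Contributions.** We answer this question up to constant factors, for learned and for quadratic encodings.

I. With a learned encoding, six heads in total suffice for every kernel size. Two heads let the image label its own pixels, and a third uses the labels to collect a whole row of the kernel window. Three more heads do the same for columns.

II. With the quadratic encoding, the total number of heads required is $\Theta(\log\log K)$, and we find the optimal depth for every number of heads per layer. The optimum requires heads whose center or width depends on the image, although convolution itself has no such dependence.

| Architecture (logarithmic precision) | Total number of heads |
|---|---|
| One layer, any relative encoding | $\Omega(K^2/\log K)$ |
| Any depth, quadratic encoding, fixed centers and widths | $\Omega(\sqrt{\log K})$ |
| Any depth, quadratic encoding | $\Theta(\log\log K)$ |
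| Any depth, learned encoding | at most $6$ |

## 2 Background on Transformers for Images

### 2.1 The architecture

An image is a map $x:\mathbb Z^2\to[0,1]^D$. Finite images are padded. Like a convolution, a network has one set of weights for all image sizes.

A transformer keeps at each pixel $q$ a state $u_q$, which is a vector with entries in $[0,1]$. It starts from $u^0_q=F_0(x_q)$, and layer $\ell=1,\dots,L$ computes

$$
u^\ell_q=F_\ell\big(u_q^{\ell-1},o^1_q,\dots,o^H_q\big),\qquad 
o^h_q=\sum_k \operatorname{softmax}(A^h_{q,:})_k\,u^{\ell-1}_k .
$$

The pointwise map $F_\ell$ includes the value and output matrices, the residual connection and the feed-forward block. The last map may take arbitrary real values. Every layer has between $1$ and $H$ heads. Each head has scores of the form

$$
A_{q,k}=g(u_q,u_k)+\mathbf v(u_q)^\top \mathbf r_{k-q}. \tag{1}
$$

For bi-affine $g$ and affine $\mathbf v$, this is the relative attention used by Cordonnier et al. (2020).

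### 2.2 Positional encodings

In a *learned* encoding, the vectors $\mathbf r_\delta$ are arbitrary and attention is restricted to a finite window of shifts $\delta$.

In the *quadratic* encoding, attention is global and

$$
\mathbf r_\delta=(\delta_1^2,\delta_2^2,\delta_1,\delta_2),\qquad \mathbf v=(-\alpha_1,-\alpha_2,\beta_1,\beta_2),\qquad \alpha_i>0 .
$$

The positional part of a head is then a Gaussian with center $(\beta_i/2\alpha_i)_{i=1,2}$. This lies between the isotropic encoding of Cordonnier et al. ($\alpha_1=\alpha_2$) and their generalized one. On sequences all three coincide.

### 2.3 Convolution and its cost

Let $K=2\kappa+1\ge3$ and $\Delta_K=\{-\kappa,\dots,\kappa\}^2$. Define

$$
\operatorname{Unfold}_K(x)_q=(x_{q+\delta})_{\delta\in\Delta_K}.
$$

This is a convolution, and every $K\times K$ convolution is $\operatorname{Unfold}_K$ followed by a pointwise affine map. Expressing all convolutions therefore amounts to expressing this one.

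Precision has to be limited, since otherwise one head can write a binary window into the $K^2$ digits of a single number. For $\Lambda\ge2$, call a transformer *$\Lambda$-bounded* if

- all maps $F_\ell$, $g$ and $\mathbf v$ are $\Lambda$-Lipschitz in the maximum norm;
- $|g|\le\Lambda$ and $\|\mathbf v\|_\infty\le\Lambda$;
- for the quadratic encoding, $\alpha_i\ge1/\Lambda$.

One may think of $\log\Lambda$ as the number of bits that the network resolves. Our lower bounds assume nothing more, so they allow any width and any pointwise functions.

Our constructions are *efficient*. This means that $g$ is bi-affine, $\mathbf v$ is affine, the $F_\ell$ are ReLU networks, and the number of weights, their magnitudes and $\Lambda$ are all polynomial. Errors are measured in the maximum norm, and $C$ denotes a sufficiently large absolute constant.

## 3 Six Heads as a Convolutional Network

The main theorem concerns learned encodings.

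**Theorem 1.** *For all $K$, $D$ and $J\ge1$ there is a transformer with six single-head layers, efficient in $K,D,J$, that computes $\operatorname{Unfold}_K$*

- *exactly on every image with entries in $\{0,1/J,\dots,1\}$, and*
- *with error $O(K^2/J)$ on every image with entries in $[0,1]$.*

*Its pointwise maps have constant depth. All six heads use the same content-independent attention pattern, which lives on an $O(K)\times O(K)$ window and depends only on $K$.*

Since the depth is constant and the weights are polynomial, $O(\log(KDJ))$ bits of precision suffice for inverse-polynomial accuracy. The theorem covers the usual variants of convolution.

- *Dilation and stride.* A dilated kernel is a larger kernel containing zeros, and a stride is a subsampling of the output.
- *Deep networks.* A stride-one ReLU convolutional network with receptive field $K\times K$ equals $\operatorname{Unfold}_K$ followed by a pointwise ReLU network that is at most $K^2$ times larger. Six heads thus suffice for the whole network, whatever its depth.
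- *Sequences.* In one dimension the proof uses three heads.

Depth is indispensable here, even when content-based attention and arbitrary feed-forward blocks are allowed.

**Proposition 1.** *If a $\Lambda$-bounded one-layer transformer computes $\operatorname{Unfold}_K$ with error at most $1/4$ on single-channel binary images, then $H\ge (K^2-1)/\log_2\lceil3\Lambda\rceil$.*

*Proof.* At the origin, head $h$ returns $(1-p_h)F_0(0)+p_hF_0(1)$ for some $p_h\in[0,1]$. Cut $[0,1]$ into $\lceil3\Lambda\rceil$ equal intervals. If two images agree at the origin and put each $p_h$ in the same interval, their outputs differ by at most $1/3$. Distinct binary images supported on $\Delta_K$ must give outputs at least $1/2$ apart. Hence $2\lceil3\Lambda\rceil^H\ge2^{K^2}$. ∎

The idea behind Theorem 1 is as follows. If nearby pixels had distinct labels, each could write into its own channel, and one averaging head would collect them all. A translation-equivariant network has to extract such labels from the image. Hashing the neighborhood of each pixel works for a typical image, but any short hash has collisions.

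We therefore hash twice, and let the second round record a weighted histogram of the values from the first. A complicated image produces many different values, and each value supplies another test. Simple images produce few tests, but there are few simple images. The rank of a Hankel matrix makes this balance precise.

### Proof of the main theorem

A *table* is an arbitrary function of a constant number of polynomially bounded integers, with polynomially bounded values. One hidden ReLU layer computes a table efficiently: merge the arguments into one integer and interpolate linearly.

**Lemma 1.** *Let $f_1,\dots,f_m$ be a constant number of filters on an $O(K)\times O(K)$ window, with nonnegative integer entries of size $K^{O(1)}$. One content-independent head followed by tables returns all the sums $\sum_\delta f_i(\delta)u_{q+\delta}$, for every binary channel $u$.*

*Proof.* Let $f_0\equiv1$, and let the integer $B$ exceed the sum of the entries of every $f_i$. Put $W=\sum_{i=0}^m B^if_i$, $\mathbf r_\delta=\log W(\delta)$, $\mathbf v=1$ and $g=0$. The output of the head, multiplied by $\sum_\delta W(\delta)$, is an integer whose base-$B$ digits are the required sums. ∎

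We now work on one binary row $x\in\{0,1\}^{\mathbb Z}$, over a prime field $\mathbb F_Q$. Given a scale $n$ and filters $w,w'\in\mathbb F_Q^{[-n,n]}$, define the *hash* $y_p\in\mathbb F_Q$ and the *fingerprint* $\varphi(k)\in\mathbb F_Q^{Q}$ by

$$
y_p=\sum_{|\delta|\le n}w_\delta\,x_{p+\delta},\qquad 
\varphi(k)_a=\sum_{|p|\le n}w'_p\,\mathbf 1[y_{k+p}=a]\quad(a\in\mathbb F_Q). \tag{2}
$$

The fingerprint $\varphi(k)$ depends only on $x$ restricted to $[k-2n,k+2n]$. The same entries form the Hankel matrix

$$
\mathcal H_n(x,k)=(x_{k+p+\delta})_{|p|,|\delta|\le n}.
$$

Call a sequence $x\in\mathbb F_Q^{\mathbb Z}$ *tame* if it satisfies a recurrence $\sum_{i=0}^mc_ix_{p+i}=0$ for all $p$, with $m<4K$ and $c_0c_m\neq0$. We need two standard facts.

- **(T1)** Suppose the shifts of a tame $x$ span a space $E$ of dimension $R$. Then $R<4K$. For $n\ge4K$, the matrix $\mathcal H_n(x,k)$ has rank $R$, and any $R$ consecutive rows are independent.
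- **(T2)** Two tame sequences that agree at $8K$ consecutive positions are equal.

For (T1), the shift acts invertibly on $E$ with cyclic vector $x$, so any $R$ consecutive shifts form a basis. Its characteristic polynomial has degree $R$ and a nonzero constant term, so any $R$ consecutive entries determine an element of $E$. For (T2), the difference satisfies the product of the two recurrences.

**Lemma 2.** *Let $n\ge6K$ and let $Q\ge Cn^9$ be prime. There are filters $w,w'$ such that, for every binary $x$, every $k$ and every $1\le\tau<K$, we have $\varphi(k)\ne\varphi(k+\tau)$ in each of the following cases:*

1. *$\mathcal H_n(x,k)$ has rank at least $4K$;*
2. *on $[k-2n,k+2n+\tau]$, the row $x$ agrees with a tame sequence that does not have period $\tau$.*

*Proof.* By translation we may take $k=0$.

*There are few words of low rank.* Consider words indexed by $[-2n,2n]$, and call the rank of the Hankel matrix the rank of the word. If the first nonzero entry of a word has index $s$, the antidiagonal $p+\delta=s$ gives a nonsingular triangular submatrix of size $2n+1-|s|$. Two distinct words of rank at most $R$ have a difference of rank at most $2R$. They therefore differ at an index with $|s|\ge2n+1-2R$, and there are at most $4R$ such indices. So at most $3^{4R}$ words with entries in $\{0,\pm1\}$ have rank at most $R$.

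*Choice of $w$.* Take such a word of rank $R\ge1$ and any $R$ independent rows of its matrix. For uniform $w$, the products of these rows with $w$ are independent and uniform. Call a row *bad* if its product is zero or repeats an earlier one. The probability that at least $R/8$ rows are bad is at most $2^R((2n+1)/Q)^{R/8}$. Summing over words and sets of rows gives at most

$$
\sum_{R\ge1}\big(162\,(2n+1)^{9/8}\,Q^{-1/8}\big)^R<1 .
$$

Fix $w$ such that fewer than $R/8$ rows are bad in every case.

*The histogram imposes many equations.* Fix $x$ and $\tau$ as in the statement, and let $R\ge1$ be the rank of $\mathcal H_n(x,0)$. Form a multigraph on hash values, with an edge from $y_p$ to $y_{p+\tau}$ for each $|p|\le n$. The linear map $w'\mapsto\varphi(0)-\varphi(\tau)$ is its oriented incidence matrix. Its rank is the number of vertices minus the number of connected components. We claim that this is at least $R/8$.

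In case 1, the choice of $w$ gives at least $7R/8$ vertices. The edges with $p$ in one residue class modulo $\tau$ form a walk. There are thus at most $\tau\le R/4$ components, which proves the claim.

In case 2, replace $x$ by the tame sequence and put $d_p=x_{p+\tau}-x_p$. Then $d$ is tame, nonzero, and has entries in $\{0,\pm1\}$ on $[-2n,2n]$. By (T1), its rank $R'$ satisfies $1\le R'\le R$. Edge $p$ is a loop exactly when row $p$ of $\mathcal H_n(d,0)$ has product zero with $w$.

The indices $0,\dots,R-1$ contain disjoint runs of length $R'$ that cover at least $R/2$ of them. Each run consists of independent rows for $d$, so at least $7R/16$ of these edges are not loops. Rows $0,\dots,R-1$ are also independent for $x$. Removing those that are bad for $x$ leaves at least $5R/16$ non-loop edges with distinct tails. A component with $j\ge2$ vertices contributes $j-1\ge j/2$ to the rank. The rank is therefore at least $5R/32\ge R/8$.

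*Choice of $w'$.* A uniform $w'$ lies in the kernel with probability at most $Q^{-R/8}$. The graph is determined by $\tau$ and by $x$ on $[-2n,2n+\tau]$. For given $R$ and $\tau$, case 1 has at most $3^{4R}2^\tau\le162^R$ possibilities. Case 2 has at most $3^{4R}$, by (T2). Since $2K\sum_{R\ge1}(162\,Q^{-1/8})^R<1$, some $w'$ avoids all the kernels. ∎

The two cases do not cover rows that change from tame to complicated at a distance comparable to $n$. We handle these with three scales, $n\in\{6K,24K,96K\}$, and a common prime $Q=K^{O(1)}$.

Let $I=[q-\kappa,q+\kappa]$. Call a scale *regular at $q$* if there is $\pi\in[1,K]$ such that, on $I$, the level sets of $\varphi$ are exactly the residue classes modulo $\pi$, and $x$ is constant on each of them.

**Lemma 3.** *For every binary $x$ and every $q$, at least two of the three scales are regular at $q$.*

*Proof.* If $\mathcal H_n(x,k)$ has rank at least $4K$ for all $k\in I$, then scale $n$ is regular with $\pi=K$, by Lemma 2. Let $n'$ be the largest scale at which this condition fails, if there is one, and let it fail at $k$. It suffices to show that every scale $n<n'$ is regular.

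As $n'\ge3n+K$, the matrix $\mathcal H_{3n}(x,q)$ is a submatrix of $\mathcal H_{n'}(x,k)$. Its rows $0,\dots,4K-1$ are therefore dependent. Drop the zero coefficients at both ends of a dependence, and run the resulting recurrence in both directions. This gives a tame sequence that agrees with $x$ on $[q-3n+4K,\,q+3n]$, an interval containing $I+[-2n,2n]$.

Consider two positions of $I$ at distance $\tau$. If $\tau$ is a period of the tame sequence, they have the same fingerprint and the same bit. Otherwise their fingerprints differ, by Lemma 2. The periods of a sequence form a subgroup of $\mathbb Z$, so the scale is regular. ∎

*Proof of Theorem 1.* We first recover $x|_I$ at every position $q$ of a binary row, using three heads.

By Lemma 1, the first head computes $y$ at all three scales. Tables then produce the binary channels $\mathbf 1[y_p=a]$, and the second head computes $\varphi$ at all three scales. The next steps are carried out for each scale in separate channels.

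Take a prime $Q'>QK^2$ of polynomial size. Read the entries of $\varphi$ as integers in $[0,Q)$ and set

$$
h_s(k)=\sum_{a=0}^{Q-1}\varphi(k)_a\,s^a \bmod Q',\qquad s\in\mathbb F_{Q'} .
$$

Two distinct fingerprints collide for fewer than $Q$ values of $s$. So some $s$ separates all the distinct fingerprints that occur in $I$.

Create a channel for each triple $(s,a,\xi)\in\mathbb F_{Q'}^2\times\{0,1\}$. Position $k$ writes $1$ in it when $h_s(k)=a$ and $x_k=\xi$. Call the set of such $k\in I$ a *bucket*. The third head applies the filters $1$ and $\delta+\kappa$ on $[-\kappa,\kappa]$. From them, $q$ learns the size of every bucket and the sum of the shifts in it.

At a regular scale, each bucket is a union of residue classes modulo $\pi$. Choose the first $s$ with the largest number of nonempty buckets. That number equals $\pi$, and each nonempty bucket for this $s$ is a single class. An arithmetic progression with known difference is determined by its size and its sum. Hence $q$ recovers $x|_I$.

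At an irregular scale, let the same procedure return arbitrary bits. By Lemma 3, the bitwise majority of the three answers is correct.

Every pointwise step above consists of a constant number of rounds of sums and tables. For the choice of $s$, compare all pairs of counts and sum the results. The pointwise maps are thus efficient and of constant depth.

For a binary image, three horizontal heads produce the $K$ horizontal shifts of the image. Three vertical heads, applied to these $K$ channels in parallel, produce $\operatorname{Unfold}_K$. Only a constant number of filters is used in total, so Lemma 1 provides one attention pattern for all six heads.

Finally, write each real input channel as

$$
x=\frac1J\sum_{j=1}^Jx^{(j)},\qquad x^{(j)}=\min\{1,\max\{0,Jx-j+1\}\}.
$$

Run a copy of the binary network on each $x^{(j)}$, with states and outputs clipped to $[0,1]$, and average the outputs. The copies do not interact, because the heads ignore content.

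If the entries of $x$ are multiples of $1/J$, every copy is exact. In general, each pixel is non-binary in at most one copy, and the output at $q$ depends on $O(K^2)$ pixels. All but $O(K^2)$ copies are therefore exact at $q$, and the error is $O(K^2/J)$. ∎

## 4 The Quadratic Encoding

Theorem 1 relies on an irregular attention pattern. We now show that Gaussian heads cannot match it, although they do exponentially better than doubling. Images in this section are binary, so a digital image is given by its bit planes.

**Theorem 2.** *The following hold for transformers with the quadratic encoding.*

**(a)** *For $D\le2^K$ and any $H\ge1$, an efficient transformer with $O(\log(2+\log K/\log 2H))$ layers of at most $H$ heads computes $\operatorname{Unfold}_K$ exactly on binary images.*

**(b)** *If a $\Lambda$-bounded transformer with $L$ layers of at most $H$ heads computes $\operatorname{Unfold}_K$ with error at most $1/4$ on single-channel binary images, then*

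$$
K\le (C\,H\,L\log\Lambda)^{3\cdot4^L}.
$$

**(c)** *If moreover $\Lambda=K^{O(1)}$ and $\mathbf v$ is constant in every head, the total number of heads is $\Omega(\sqrt{\log K})$.*

Parts (a) and (b) match. Indeed, for $\Lambda=K^{O(1)}$ and $L\le\log K$, part (b) gives

$$
4^L=\Omega\Big(\frac{\log K}{\log 2H+\log\log K}\Big),
$$

and hence $L=\Omega(\log(2+\log K/\log2H))$. In particular, every constant depth requires $K^{\Omega(1)}$ heads, and the least total number of heads is $\Theta(\log\log K)$.

Parts (b) and (c) include isotropic heads. Part (a) uses the second width to confine a head to one row or column.

### 4.1 Proof of the upper bound

Writing AND, OR and NOT as $\min$, $\max$ and $1-u$ turns a Boolean circuit into a $1$-Lipschitz ReLU network. We keep all states binary, so a position may run any polynomial-time computation between layers. Some bits of the state are designated as *tags*. A position *carries* a tag when that bit is $1$.

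**Lemma 4.** *Suppose states have at most $n\ge2$ bits. One head, efficient in $n$, can perform either of the following operations within each row. Every position $q$ chooses its own parameters, of absolute value at most $n$.*

- ***Select.*** *Position $q$ names a tag and integers $a\le a'$. It learns whether the tag has a carrier in $[q+a,q+a']$. If so, it learns the state of a carrier nearest to the midpoint.*
- ***Listen.*** *Position $q$ names an integer $m\ge1$, a number $c\in\frac14\mathbb Z$ and a set of tags. Assume that the carriers of each named tag are at least $m$ apart, and that one of them, $k$, satisfies $|k-q-c|\le m/4$. Then, for each named tag, $q$ learns $k-q$ and the state of $k$.*

*Proof.* Extend the state by a one-hot code of the parameters and by all products of a tag with a state bit. Any coefficient that depends on the parameters is then affine in the state. A polynomially large $\alpha_2$ makes the attention to other rows smaller than any prescribed inverse polynomial, which the margins below absorb.

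*Select.* Let $\theta(\delta)=(8\delta-4a-4a'-1)^2$. These are distinct odd integers. With $E=(4(a'-a)+1)^2$, we have $\theta(\delta)\le E$ exactly when $\delta\in[a,a']$. Put $B=E-\min\theta+1$, which is odd, and use the score

$$
3\big(B\cdot\mathbf 1[k\text{ carries the tag}]-\theta(k-q)\big).
$$

By parity, all scores are distinct multiples of $3$. The best key therefore receives probability at least $1-e^{-3}$, and thresholding recovers its state. If the interval contains a carrier, the best key is the carrier that minimizes $\theta$. Otherwise the best key is not a carrier.

*Listen.* Use the score $-\lambda(\delta-c-\frac18)^2/m^2$ with $\lambda=C\log n$. Let $p(\delta)$ be the resulting probabilities, which depend only on $m$ and $c$.

The wanted carrier is within $3m/8$ of the center, so its probability is at least $n^{-O(1)}$. The $j$-th next carrier on either side is at distance at least $(j-\frac38)m$ from the center. Together the other carriers thus have at most $\varepsilon=2\sum_{j\ge1}e^{-\lambda j/4}$ times its probability. The tag channel consequently returns a value in $[p(\delta),(1+\varepsilon)p(\delta)]$, where $\delta=k-q$.

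For distinct integers $\delta$, the squares $(\delta-c-\frac18)^2$ differ by at least $1/4$. The values $p(\delta)$ then differ by a factor of at least $1+1/(4n^2)$. For large $C$, the intervals above are separated by inverse-polynomial gaps, so thresholds identify $\delta$. Thresholding the product channels at $p(\delta)/2$ gives the state of $k$.

Thresholds are implemented as clipped linear functions. Those belonging to unused parameters or unnamed tags may return fractional values. We erase them by taking a minimum with the corresponding zero bit. ∎

We use the following result of Linial (1992); see also Barenboim and Elkin (2013). *Given a graph of maximum degree $\Delta$, properly colored by $m$-bit strings, a maximal independent set can be found deterministically in $O(\Delta^2+\log^*m)$ rounds of communication between neighbors, with local computation polynomial in $\Delta$ and $m$.*

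Consider a row whose symbols have at most $KD$ bits. The *$r$-view* of $q$ is the restriction of the row to $[q-r,q+r]$.

**Lemma 5.** *Let $C\log K\le r\le K$. If every position holds its $r$-view, then five single-head layers give every position its $R$-view, for some $R\ge r^{9/8}$.*

*Proof.* Put $t=4\lfloor r^{1/4}\rfloor$ and $R=\lfloor tr/16\rfloor$. Mark a position if its $2t$-view has no period at most $t$. Join two marked positions if they are at distance at most $t$. Joined positions have different $2t$-views, since equal views would have a short period. The views thus color this graph properly.

Let the *anchors* be the maximal independent set found by Linial's algorithm. Anchors are more than $t$ apart, and each marked position is within $t$ of an anchor. Whether a position is an anchor depends on a view of radius $O(t^3+t\log^*K)\le r/2$. Every position therefore already knows the anchors within distance $r/2$.

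*Layer 1.* For each anchor $p$ and each $|j|\le t/4$, position $p+j$ takes the tag $j$. It reads the $r$-view at shift $jr$, by applying Select to a one-point interval and a tag that all positions carry.

*Layer 2.* Each anchor listens to all the tags $j$, with $m=t$ and $c=0$. It obtains the $r$-views centered at the points $p+j(r+1)$, and hence its own $(4R+r)$-view. From this it computes its distances $m^-$ and $m^+$ to the previous and next anchors, both capped at $4R$. It takes the tags $(-,m^-)$ and $(+,m^+)$. The carriers of a tag $(\pm,m)$ are at least $m$ apart.

*Layer 3.* Each position $q$ selects a nearest anchor $p$ in $[q-2R,q+2R]$. Suppose first that one exists. Then $q$ learns its values $m^\pm$. Since $p$ is nearest, $p-q$ lies in $[0,m^-/2]$ or in $[-m^+/2,0]$.

*Layer 4.* Position $q$ uses Select to test for the tag $(-,m^-)$ at shifts in $[0,\lfloor m^-/2\rfloor]$.

*Layer 5.* If the test succeeds, $q$ listens to that tag with $m=m^-$ and $c=m/4$. Otherwise $p<q$, and $q$ listens to $(+,m^+)$ with $m=m^+$ and $c=-m/4$. Either way, $q$ learns the shift and the $4R$-view of an anchor within distance $2R$. That view contains the $R$-view of $q$.

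It remains to treat a position $q$ with no anchor within $2R$. Then no position within $R$ is marked. Let $\pi\le t$ be a period of the $2t$-view of $q$. This period extends to the $R$-view one symbol at a time. To extend it to index $i=p+2t$, where $q<p\le q+R$, take a period $\pi'\le t$ of the $2t$-view of $p$. Then

$$
x_i=x_{i-\pi'}=x_{i-\pi'-\pi}=x_{i-\pi}.
$$

The left side is symmetric. So $q$ computes its $R$-view from what it already holds. ∎

*Proof of Theorem 2(a).* We may assume $H\le K$. One layer of fixed shifts gives views of radius $\lfloor H/2\rfloor$. Two single-head layers, with shifts $\pm(2r+1)$, turn radius $r$ into $3r+1$. We reach radius $\max\{H,C\log K\}$ in $O(1)$ layers if $H\ge\log K$, and in $O(\log\log K)$ layers otherwise. Both counts are within the claimed bound.

Lemma 5 then reaches radius $\kappa$ in $O(\log(2+\log K/\log2H))$ further layers. Run this procedure along rows, and then along columns with the row windows as symbols. ∎

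### 4.2 Proof of the lower bounds

We use images that are constant along the second axis. The states are then constant along that axis as well, and the terms in $\delta_2$ cancel in the softmax. So we may work on $\mathbb Z$, where a head has weights proportional to

$$
\exp\big(g(u_q,u_k)-\alpha(k-q-c)^2\big).
$$

Here $\alpha$ and $c$ depend on $u_q$, and $|c|\le\Lambda^2$.

**Lemma 6.** *A $\Lambda$-bounded layer is $C\Lambda^6$-Lipschitz for the supremum norm over positions and channels.*

*Proof.* Take a key at distance $y\ge2\Lambda$ from $q+c$, and compare it with the key nearest to $q+c$. Its probability is at most

$$
\exp\big(2\Lambda-(y^2-\tfrac14)/\Lambda\big)\le e^{-y^2/(4\Lambda)}.
$$

Hence $\mathbb E\,\delta^2=O(\Lambda^4)$ under the attention probabilities, whatever the states.

Now move along the segment between two state fields at distance $\eta$. The score (1) changes at rate at most $\eta\Lambda(1+|\delta|+\delta^2)$. The derivative of the output of the head is the mean derivative of the values, plus the covariance of the values with the derivative of the score. It is therefore $O(\eta\Lambda^5)$. The pointwise map contributes one more factor $\Lambda$. ∎

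Next we construct two words that no Gaussian can tell apart, except near its center.

**Lemma 7.** *Let $b\ge C$ be an integer and $M=b^3$. There are distinct words $\sigma_0,\sigma_1\in\{0,1\}^M$ with the following property. For $z\in\{0,1\}^{\mathbb Z}$, let $\sigma(z)$ be the concatenation of the words $\sigma_{z_j}$, with block $j$ starting at $jM$. For $\gamma>0$, $c\in\mathbb R$ and $\xi\in\{0,1\}$, put*

$$
G(z)=\sum_{i:\ \sigma(z)_i=\xi}e^{-\gamma(i/M-c)^2}.
$$

*If $z_j=z'_j$ whenever $|j-c|\le b+1$, then $|G(z)-G(z')|\le2^{-b/2}G(z)$.*

*Proof.* The vector of moments $\big(\sum_{i=0}^{M-1} i^k\sigma_i\big)_{0\le k<b}$ of a binary word $\sigma$ takes at most $M^{b^2}<2^M$ values. Choose two distinct words with equal moments. They have the same number of ones, so each contains both letters. Write $\psi(s)=e^{-\gamma(s-c)^2}$.

Suppose $\gamma\ge1$. The block containing $c$ gives $G\ge e^{-\gamma}$. The blocks that may differ contribute at most $2M\sum_{m\ge b}e^{-\gamma m^2}$, which is at most $2^{-b/2}e^{-\gamma}$.

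Suppose $\gamma<1$. The blocks within $2/\sqrt\gamma$ of $c$ give $G=\Omega(1/\sqrt\gamma)$. On the complex circle $|s-j|=2$, we have

$$
|\psi(s)|\le\mu_j:=e^4\max_{y\in[j-2,j+2]}\psi(y),\qquad\text{and}\qquad \sum_j\mu_j=O(1/\sqrt\gamma).
$$

By Cauchy's estimate, $\psi$ is within $2^{1-b}\mu_j$ of a polynomial of degree less than $b$ on $[j,j+1]$. Since the moments agree, exchanging the word in block $j$ changes $G$ by at most $M2^{1-b}\mu_j$. The total relative change is $O(b^32^{-b})\le2^{-b/2}$. ∎

*Proof of Theorem 2(b).* Take $b=\lceil CL\log\Lambda\rceil$. We restrict the input layer by layer, so that each state depends on essentially one free bit.

*The invariant.* After layer $\ell$ we have an integer $P=P_\ell$ and distinct words $\omega_0,\omega_1\in\{0,1\}^P$. We also have indices $i(q)$ and states $f_q(0),f_q(1)$, satisfying

$$
i(q+P)=i(q)+1,\qquad f_{q+P}=f_q,\qquad |i(q)-q/P|\le T_\ell:=1+\ell(\Lambda^2+b+1).
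$$

On every concatenation $\omega(z)$ with $z\in\{0,1\}^{\mathbb Z}$, we require

$$
\|u^\ell_q-f_q(z_{i(q)})\|_\infty\le\eta_\ell\quad\text{for all }q. \tag{3}
$$

For $\ell=0$, take $P=1$, $\omega_\xi=\xi$, $i(q)=q$, $f_q=F_0$ and $\eta_0=0$. Our choice of $b$ ensures $2T_L\le2^b$.

*From one bit to a few.* Apply layer $\ell+1$ to the ideal states $f_q(z_{i(q)})$. By Lemma 6, this costs an error of $C\Lambda^6\eta_\ell$. Restrict to $z=\sigma(z')$.

Fix a query $q$, one of its two ideal states, and a head. This fixes $\alpha$ and $c$. Group the keys $k$ by their residue $a\in[0,P)$ and by the bit $\xi=z_{i(k)}$. Within a group, the value and the content score are constant. The total positional weight of the group is the sum $G(z')$ of Lemma 7, with $\gamma=\alpha P^2M^2$ and center

$$
c_a=\frac1M\Big(i(a)+\frac{q+c-a}{P}\Big). \tag{4}
$$

Let $S(q)$ consist of $\lfloor i(q)/M\rfloor$ and all integers within $b+1$ of one of these centers. There are at most $2HP$ centers, so $|S(q)|=O(HPb)$. Also $S(q+MP)=S(q)+1$, and every element of $S(q)$ is within $T_{\ell+1}$ of $q/(MP)$.

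Set all bits of $z'$ outside $S(q)$ to zero. The ideal state of $q$ is unchanged, and each group weight changes by a factor within $1\pm2^{-b/2}$. The output of every head at $q$ then changes by at most $3\cdot2^{-b/2}$, whatever the content scores. Thus $u_q^{\ell+1}$ is a function of $z'|_{S(q)}$ up to the error

$$
\eta_{\ell+1}=C\Lambda^6\eta_\ell+3\Lambda2^{-b/2}.
$$

These functions commute with translating $q$ by $MP$ and $z'$ by one step.

*From a few bits back to one.* Consider all positive differences between two elements of the same set $S(q)$. By periodicity, their number is $A=O(MP(HPb)^2)$. Each is at most $2^b$, so their product is at most $2^{bA}$. Since $\operatorname{lcm}(1,\dots,n)\ge2^{n-1}$, some integer $d\le bA+2$ divides none of them.

Fix $z'_j=0$ unless $d$ divides $j$, and take the bits $z'_{dj}$ as the new free bits. The two new words are distinct and have length

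$$
P_{\ell+1}=dMP\le Cb^9H^2P_\ell^4 .
$$

Each $S(q)$ contains at most one multiple $dj$ of $d$. Define the new index of $q$ to be this $j$, or $\lfloor q/P_{\ell+1}\rfloor$ if there is none. This restores the invariant.

*Conclusion.* The choice of $b$ gives $\eta_L<1/4$, and the recursion gives $P_L\le(Cb^9H^2)^{4^L/3}$. Flip the free bit $z_0$. The input changes, so $\operatorname{Unfold}_K$ changes by $1$ at $K$ or more positions. At each of them the output of the network must change by at least $1/2$. By (3), this forces $i(q)=0$. Exactly $P_L$ positions have $i(q)=0$, one in each residue class. Hence $K\le P_L$, which is the stated bound. ∎

*Proof of Theorem 2(c).* Let $N\ge L$ be the total number of heads. Their centers are now constants. Let $O_\ell$ be the set of subset sums of the centers in the first $\ell$ layers, so that $|O_\ell|\le2^N$.

By (4), the same induction keeps $i(q)$ within $1+\ell(b+1)$ of $(q+o)/P$ for some $o\in O_\ell$. Every difference within a set $S(q)$ is then within $O(b^2)$ of some $(o-o')/(MP)$, with $o,o'\in O_{\ell+1}$. So $A=O(4^Nb^2)$, and $P_{\ell+1}\le C4^Nb^6P_\ell$. It follows that $\log K=O(N^2+N\log\log K)$, and therefore $N=\Omega(\sqrt{\log K})$. ∎

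**Remark on a single output channel.** The bound does not rely on the many channels of $\operatorname{Unfold}_K$. Let $n=\lfloor\sqrt K\rfloor$, and take the kernel with $n$ ones spaced $n$ apart in one row. If $P_L<n$, flipping $z_0$ changes its output at $n$ or more positions, which is impossible. Part (b) therefore holds for this kernel with $n$ in place of $K$.

**Remark on finite images.** The tail bound in Lemma 6 makes each output continuous under pointwise convergence of images. The lower bounds thus apply to any network that works on zero-padded images of all sizes. They do not apply to a network tailored to one small image size, which could infer absolute positions from the border.

## 5 Related Work

The closest works are Cordonnier et al. (2020) and Li et al. (2021), both of which treat a single attention layer. The latter also show that nine heads suffice when tokens are patches of size comparable to the kernel. Our tokens are single pixels, and the kernel is arbitrarily large.

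For sequences, Rajaraman et al. (2024) collect the last $k$ tokens by doubling, with $O(\log k)$ single-head layers. They also reach constant depth for matching $k$-grams, by encoding a window with geometric weights, at a precision that grows linearly in $k$. Kazemian et al. (2026) collect a neighborhood with one head and a feed-forward block, using labels supplied by an absolute positional encoding. Our third head uses labels in a similar way. What is new in Theorem 1 is that two heads derive sufficient labels from every image, with relative positions and logarithmic precision. Empirically, fixed random token mixers are known to perform well (Yu et al., 2022).

Depth lower bounds are known for causal transformers of small size (Chen et al., 2024) or fixed precision (Yang et al., 2025). Theorem 2 concerns bidirectional attention at any width. It rests on translation equivariance and on the smoothness of the encoding.

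Several of our tools are classical. Polynomial fingerprints go back to Karp and Rabin (1987), and the linear complexity of sequences to Massey (1969). Placing anchors away from periodic stretches is the idea of string synchronizing sets (Kempa and Kociumaka, 2019). Doubly logarithmic schedules are familiar from parallel string matching (Breslauer and Galil, 1990). The words in Lemma 7 come from the pigeonhole solution of the Prouhet–Tarry–Escott problem (Hardy and Wright, 1979). Restricting the input until each processor knows one variable is a technique from parallel lower bounds (Fich et al., 1985).

## 6 Conclusion

The rule of one head per kernel position holds only for shallow networks. In a deep transformer the cost of convolution is set by the positional encoding: it is constant for a learned encoding and $\Theta(\log\log K)$ for a quadratic one. Our optimal quadratic network begins with fixed local heads and continues with heads that move according to content, as in deformable convolution (Dai et al., 2017). This resembles the division between early and late layers that Cordonnier et al. observed after training.

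These results concern expressive power. The exponents in our constructions are large, and we make no claim that training finds them. We leave open the exact constant in Theorem 1, which lies between two and six. We also do not know whether Theorem 2(a) holds for isotropic heads in two dimensions, or for real-valued images.
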